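# Sufficient Partitions in Finitary Bayesian Inference: Exact Conditions and Sample-Size Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bassetti and Bissiri showed that, under a partitions tree distribution for $N$ exchangeable units, the posterior law of the frequencies at any level of the tree depends on the sample only through the cells it occupies. This paper finds the exact hypothesis behind this sufficiency property and asks how large the samples must be for it to determine the law. On one tree, sufficiency holds for all partitions made of cells, of the same level or not, if and only if the law is a partitions tree distribution. In general, sample sizes up to $N-1$ are needed for this conclusion. Two trees behave differently. On $k\ge3$ ordered classes, each able to contain the whole population, sufficiency on two staggered trees for samples of size at most $r\ge3$ forces a Pólya urn if and only if $N\le (k-1)(r+1)-3$. On an interval, with a marginal of full support and two trees of shrinking intervals with no common cut point, samples of size at most two force a Pólya urn for every $N$. Samples of size one do not when $N\ge3$.

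**Keywords and phrases.** Dirichlet process, finite exchangeability, finitary Bayesian inference, neutrality, partitions tree distributions, Pólya urn, species sampling, sufficiency.

## 1 Introduction

When the units under study form a finite population, it is natural to model them as a finite exchangeable sequence and to draw inference about their empirical distribution. For this purpose Bassetti and Bissiri (2007) introduced the partitions tree distributions, which split the population along nested partitions. Their central result, Proposition 7.1, is a sufficiency property: to update the frequencies of the cells at a given level, one only needs to know which cells contain the sampled units.

One may ask whether their hypothesis is needed, and what follows if the property is adopted for two classifications at once. For infinite sequences both questions have a long history. On a fixed tree the property characterizes tail-free priors; see Ghosal and van der Vaart (2017, Section 3.6). On all trees it leaves only the Dirichlet process and its limits (Doksum, 1974; Fabius, 1973). Smaller families of independence assumptions lead to the Dirichlet law in James and Mosimann (1980), Geiger and Heckerman (1997), Bobecka and Wesołowski (2007), Sakowicz and Wesołowski (2014) and Massam and Wesołowski (2016). Gyotoku et al. (2026) give recent characterizations of the same kind. For finite sequences, the closest result is Zabell's (1982) version of Johnson's sufficientness postulate.

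These characterizations impose conditions at every sample size, although usually only a small part of a population is observed. The present paper therefore aims at (a) giving a necessary and sufficient condition for sufficiency up to a prescribed sample size, and (b) finding the sample size at which two trees leave only the Pólya urn, so that sufficiency spreads to all partitions and all sample sizes. Theorem 3.2 answers (a). Theorems 4.1 and 5.1 answer (b) on ordered classes and on a continuum, except for a range of $N$ in which the answer is only shown to be two or three. Proofs are collected in the Appendix.

## 2 Partitions Tree Distributions and Sufficient Partitions

Let $\mathbb X$ be a Polish space with Borel $\sigma$-field $\mathcal X$, and let $(\xi_1,\dots,\xi_N)$ be exchangeable, with $2\le N<\infty$. Write $\xi(n)=(\xi_1,\dots,\xi_n)$, and let $P_n$ be its law. The index is dropped when the dimension is clear, so $P(A\times B)$ is the probability that $\xi_1\in A$ and $\xi_2\in B$. Put $\mu=P_1$, and let $\tilde N(B)$ be the number of the $N$ units that lie in $B$.

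A *tree* is a sequence $\pi_0=\{\mathbb X\},\pi_1,\pi_2,\dots$ of finite Borel partitions into nonempty *cells*, each refining the previous one, which together generate $\mathcal X$. The *children* of $C\in\pi_m$ are its subsets in $\pi_{m+1}$. The law $P$ is a *partitions tree distribution* if it satisfies the following condition, which is Condition 4.1 of Bassetti and Bissiri (2007).

**Condition 2.1.** For every $m$ the following hold.

(a) Given the frequencies of the cells of $\pi_m$, the frequency vectors of the children of different cells are independent. The law of the vector attached to $C$ depends only on $\tilde N(C)$.

(b) Let $M_C$ be the largest attainable value of $\tilde N(C)$. For each attainable $M$, the law in (a) given $\tilde N(C)=M$ is that of $M$ draws without replacement from an urn whose random composition has the law in (a) given $\tilde N(C)=M_C$.

For a finite Borel partition $\pi$, put $\tilde N_\pi=(\tilde N(B))_{B\in\pi}$, and let the *label* $W_i$ be the member of $\pi$ containing $\xi_i$. The partition is *sufficient at sample size $n$* if

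$$\mathcal L(\tilde N_\pi\mid \xi(n))=\mathcal L(\tilde N_\pi\mid W_1,\dots,W_n)\quad\text{a.s.}\tag{2.1}$$

Proposition 7.1 of Bassetti and Bissiri (2007) gives (2.1) under Condition 2.1, for all $n$, when $\pi$ is one of the levels $\pi_m$.

For real $c$, write $a^{[j]}=a(a+c)\cdots(a+(j-1)c)$. We call $P$ a *Pólya law* with parameter $c$ if $1+ic>0$ for $0\le i<N$ and

$$P(B_1^{j_1}\times\dots\times B_h^{j_h})=\frac{\mu(B_1)^{[j_1]}\cdots\mu(B_h)^{[j_h]}}{1^{[j_1+\dots+j_h]}}\tag{2.2}$$

for disjoint Borel sets $B_i$ and $j_1+\dots+j_h\le N$. The law under which all the units coincide is included as the case $c=\infty$. Negative $c$ covers sampling without replacement, $c=0$ is independent sampling, and $c>0$ is sampling from a Dirichlet process (Blackwell and MacQueen, 1973).

## 3 Sufficiency on One Tree

Let $\mathcal X_C$ be the $\sigma$-field of Borel sets that contain $C$ or are disjoint from it. It describes what can be seen after the points of $C$ have been identified. The next definition is a graded, finitary form of the neutrality of Connor and Mosimann (1969).

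**Definition 3.1.** A Borel set $C$ is *neutral of order $r$* if

$$P(E\times H)\,P(C^j)=P(E)\,P(C^j\times H)\tag{3.1}$$

for all $j\le\min(r,N)$, all Borel $E\subset C^j$ and all $H\in\mathcal X_C^{N-j}$. A tree is *$r$-sufficient* if every finite partition of $\mathbb X$ into cells, possibly of different levels, satisfies (2.1) for all $n\le\min(r,N)$.

By (2.2), under a Pólya law every Borel set is neutral of every order.

**Theorem 3.2.** *Let $1\le r\le N-1$.*

(i) *A tree is $r$-sufficient if and only if all its cells are neutral of order $r$. Moreover, any finite partition into sets that are neutral of order $r$ satisfies (2.1) for $n\le r$.*

(ii) *A tree is $(N-1)$-sufficient if and only if $P$ is a partitions tree distribution on it.*

(iii) *Suppose that $r\le N-2$ and that some cell other than $\mathbb X$ properly contains another cell. Then, for some exchangeable law, the tree is $r$-sufficient but not $(r+1)$-sufficient.*

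Part (ii) extends the conclusion of Bassetti and Bissiri to partitions that mix levels, and shows that Condition 2.1 is necessary for the extended conclusion. Part (i) gives the exact hypothesis for samples of size at most $r$. By (iii), this hypothesis is in general strictly weaker than Condition 2.1.

## 4 Two Trees on Finitely Many Classes

Let $\mathbb X=\{1,\dots,k\}$ with $k\ge3$. Consider the two trees whose first levels are

$$\{1,2\},\{3,4\},\dots\qquad\text{and}\qquad\{1\},\{2,3\},\{4,5\},\dots,$$

and whose later levels consist of singletons. By Theorem 3.2, both are $r$-sufficient exactly when every pair $\{x,x+1\}$ is neutral of order $r$.

We say that *order $r$ forces the Pólya law* if every exchangeable law with this property, and with $P(\{x\}^N)>0$ for all $x$, is a Pólya law.

**Theorem 4.1.**

(i) *For $r\ge3$, order $r$ forces the Pólya law if and only if*
$$N\le (k-1)(r+1)-3 .$$

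(ii) *Order two forces it if $N\le 2k-3$, and does not if $N\ge 3k-5$.*

(iii) *Order one forces it if and only if $N=2$.*

*In each negative case there is a strictly positive law, not of Pólya type, under which every interval of $\{1,\dots,k\}$ is neutral of order $r$.*

For $N\ge3k-5$, the least order that forces the Pólya law is therefore exactly

$$\left\lceil\frac{N+3}{k-1}\right\rceil-1 .$$

For example, take $k=11$ and $N=97$. Sufficiency on the two trees for samples of at most 9 units gives sufficiency for every partition and every sample size. Samples of at most 8 units do not force the Pólya law, even if all trees of intervals are used. On a single tree, 96 units are needed to obtain Condition 2.1.

The reason for the gain is that overlapping amplifies neutrality. In the linear form of the problem, two overlapping pairs of orders $R$ and $S$ give their union the order $R+S-1$ (Lemma A.3). The proof repeats this step and ends with a divisibility argument for generating polynomials. The divisibility conditions resemble those defining quasi-invariants (Chalykh and Veselov, 1990), but no result of that theory is used.

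## 5 Two Trees on a Continuum

Theorem 4.1 suggests that two observations should be enough when there are infinitely many classes. This holds in considerable generality. A neighbourhood of a point is here a Borel set containing the point in its interior.

**Theorem 5.1.** *Let $\mathbb X$ be path-connected, with more than one point, and let $\mu$ have full support. Suppose that every point has arbitrarily small neighbourhoods that are neutral of order two. Then $P$ is a Pólya law with $c\in[0,\infty]$. In particular, $P$ extends to an infinite exchangeable sequence, and (2.1) holds for every finite Borel partition and every $n$.*

An *interval tree* on $(0,1]$ is a tree whose cells are intervals $(a,b]$ and whose mesh tends to zero. Its *cut points* are the endpoints of cells that lie in $(0,1)$.

**Corollary 5.2.** *Let $\mu$ have full support on $(0,1]$. If two interval trees with no common cut point are 2-sufficient, then $P$ is a Pólya law with $c\in[0,\infty]$. The same holds on $(0,1]^p$, for $\mu$ of full support, if one uses the $p$-fold products of $p+1$ interval trees with pairwise disjoint sets of cut points.*

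The dyadic and triadic trees are an example. Thus, for a marginal of full support, a law that is not infinitely extendible cannot be 2-sufficient on both. Applied to all initial segments of an infinite sequence, the corollary characterizes the Dirichlet process and its two limits by two trees and two observations, where Doksum (1974) uses all trees and all sample sizes.

For infinite sequences on the line, order two for all intervals is a condition on two conditional moments of the random distribution function. That case is close to the uniqueness theorems for quadratic harnesses (Wesołowski, 1993; Bryc et al., 2007), and we do not claim it as new. Theorem 5.1 needs neither an infinite population nor an ordering of the space, and its hypothesis is local.

Order one leads to a larger class. Following Pitman (1996), call $(\xi_1,\dots,\xi_N)$ a *species sampling sequence* if it is obtained by giving independent $\mu$-distributed values to the blocks of an exchangeable random partition of $\{1,\dots,N\}$. For the related theory of symmetric random measures, see Kallenberg (2005).

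**Proposition 5.3.** *For a species sampling sequence, every Borel set is neutral of order one. Conversely, let $\mathbb X=(0,1]^p$ with $p\ge2$, and let $\mu$ be diffuse with full support. If every point has arbitrarily small neighbourhoods that are neutral of order one, the sequence is a species sampling sequence.*

In particular, order two cannot be lowered in Theorem 5.1 or Corollary 5.2 when $N\ge3$. Indeed, sampling from $(\delta_{Y_1}+\delta_{Y_2})/2$, with $Y_1,Y_2$ independent of law $\mu$, gives a species sampling sequence. It can visit two disjoint sets but never three, contrary to (2.2).

Nor can the partitions of mixed levels be omitted. Sample from $(\delta_V+\delta_{1-V})/2$, with $V$ uniform on $(0,1)$. Every dyadic and every triadic level is symmetric about $1/2$, and so satisfies (2.1) for all $n$. Yet the law is not a Pólya law.

## 6 Pólya-tree and Hypergeometric Partitions Trees

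Let $I_\varepsilon$ be the dyadic interval of $(0,1]$ indexed by the binary word $\varepsilon$. In the two main examples of Bassetti and Bissiri (2007), the units in $I_\varepsilon$ are sent to its two halves by an urn with initial weights $\alpha_{\varepsilon0},\alpha_{\varepsilon1}$. After each draw, $s$ is added to the weight of the colour drawn. The Pólya tree has $s=1$ and the hypergeometric partitions tree has $s=-1$. Related count models are studied by Valiquette et al. (2024).

For these laws, Theorem 3.2 typically finds all the neutral sets.

**Proposition 6.1.** *Let $P$ be one of these laws on $(0,1]$, with all $\alpha_\varepsilon>0$ if $s=1$ and all $\alpha_\varepsilon\ge2$ if $s=-1$. Suppose that $\alpha_\varepsilon\ne\alpha_{\varepsilon0}+\alpha_{\varepsilon1}$ for every nonempty word $\varepsilon$. Then a non-null Borel set that is neutral of order one is, up to a $\mu$-null set, a dyadic interval or a point.*

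This applies to the customary Pólya tree with $\alpha_\varepsilon=am^2$ at level $m$, and to hypergeometric trees with constant $\alpha_\varepsilon\ge N$.

## 7 Concluding Remarks and Future Work

Partitions tree distributions are exactly the laws that make all partitions into cells sufficient. On one tree, small samples say little about large ones. On the overlapping trees considered here, they can determine the whole law.

Theorem 4.1 is incomplete in one range. For $2k-2\le N\le3k-6$, it shows that the least forcing order is two or three, but does not decide which. The theorem also assumes that each class can contain the whole population, which excludes hypergeometric urns with fewer than $N$ balls of some colour. Thresholds for such urns, and for families of sets other than consecutive pairs, remain to be found.

## Appendix

When $P(C^j)>0$, put $Q^C(E)=P(E)/P(C^j)$ for $E\subset C^j$. Otherwise put $Q^C(E)=0$. Then (3.1) reads $P(E\times H)=Q^C(E)P(C^j\times H)$.

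Let $C_1,\dots,C_h$ be disjoint and neutral of order $r$, and let $E_i\subset C_i^{j_i}$ with $j_i\le r$. If $H$ is measurable with respect to a power of $\bigcap_i\mathcal X_{C_i}$, repeated use of (3.1) and exchangeability gives

$$P\Big(\prod_iE_i\times H\Big)=\prod_iQ^{C_i}(E_i)\;P\Big(\prod_iC_i^{j_i}\times H\Big).\tag{A.1}$$

**Proof of Theorem 3.2.** (i) Let $\pi$ consist of sets that are neutral of order $r$, and let $n\le r$. By (A.1), $\xi(n)$ and $(W_{n+1},\dots,W_N)$ are conditionally independent given $(W_1,\dots,W_n)$. This yields (2.1).

Conversely, suppose that the tree is $r$-sufficient. Take $C\in\pi_m$, $j\le r$ and $m'\ge m$. Let $\pi$ consist of $C$ and the cells of $\pi_{m'}$ outside $C$. By (2.1), the conditional law of $\tilde N_\pi$ given $\xi(j)$ is a.s. constant on $\{\xi(j)\in C^j\}$. Given $\xi(j)$, the remaining labels are exchangeable, so their law is determined by that of their frequencies. It is therefore constant on the same event. This proves (3.1) for events $H$ determined by $\pi$-labels. As $m'$ increases, these events form increasing algebras that generate $\mathcal X_C^{N-j}$.

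(ii) Under exchangeability, the probability of a frequency vector is a multinomial coefficient times the probability of one string. Also, the initial terms of a finite exchangeable sequence are draws without replacement from its composition. After cancelling multinomial coefficients, Condition 2.1 is thus equivalent to

$$P\Big(\prod_{B\in\pi_{m+1}}B^{j_B}\Big)=P\Big(\prod_{C\in\pi_m}C^{j_C}\Big)\prod_{C\in\pi_m}q_C\big((j_B)_{B\subset C}\big)\tag{A.2}$$

for all $m$ and all $(j_B)$ with sum $N$. Here $j_C=\sum_{B\subset C}j_B$, and $q_C(\mathbf j)$ is the probability that some exchangeable sequence $Y^C$ of $M_C$ children of $C$ begins with a given string of frequencies $\mathbf j$. It is taken as zero if $j_C>M_C$.

Suppose that all cells are neutral of order $N-1$. They are then neutral of order $N$, since (3.1) is trivial for $j=N$. Taking $H=C\times\mathbb X^{N-j-1}$ shows that the laws $Q^C$ on $C^j$, $j\le M_C$, are consistent. Hence (A.1) gives (A.2).

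Conversely, assume (A.2). The labels at all levels can then be generated from independent sequences $Y^B$, one for each cell at each level, by sending the $i$th unit in $B$ to the child $Y^B_i$. Pad each $Y^B$ to length $N$ with a fixed child. Let $C\in\pi_m$, and call $Y^B$ *inner* if $B\subset C$ and $B$ has level at least $m$.

The event $\{\xi(j)\in C^j\}$, and the labels of all units with the points of $C$ identified, are determined by the sequences that are not inner. On that event, $\xi_1,\dots,\xi_j$ are the first $j$ units in $C$, so their labels are a fixed function of the inner sequences. Independence gives (3.1) for events determined by finitely many levels, and hence for all events. Now apply (i).

(iii) Choose a maximal cell $C\ne\mathbb X$ that properly contains another cell, and let $C_1,\dots,C_h$ be its maximal proper subcells. Choose $\mu$ positive on $C^c$ and on each $C_i$. Let $g\ne0$ have $\mu$-mean zero, be constant on each $C_i$ and vanish outside $C$. Put $f=1_C-\mu(C)$. For small $\eta>0$, let $P$ have the $\mu^N$-density

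$$1+\eta\sum g(x_{i_1})\cdots g(x_{i_{r+1}})f(x_{i_{r+2}}),$$

where the sum runs over distinct indices.

On each cell other than $\mathbb X$ and $C$, both $f$ and $g$ are constant. Such a cell is neutral of every order, and so is $\mathbb X$. For $C$ and $j\le r$, each term of the sum has a factor $g$ in a coordinate of $H$, and this factor integrates to zero. Thus $P(E\times H)=\mu^N(E\times H)$, and (3.1) holds.

For $j=r+1$ we still have $P(E)=\mu^{r+1}(E)$. However, $P(E\times C^c)-\mu^{r+2}(E\times C^c)$ is a nonzero multiple of $\int_Eg^{\otimes(r+1)}d\mu^{r+1}$. This vanishes for $E=C^{r+1}$ but not for some $E=C_i^{r+1}$. Hence (3.1) fails. $\square$

The next four lemmas concern a linear version of Theorem 4.1. Fix $d\ge3$, a real $c$, and finitely many classes with weights $\nu_x$ such that

$$\nu_x+ic>0\qquad(0\le i\le d-2).\tag{A.3}$$

To a string of length at most $d$ with $m_x$ copies of $x$, assign the weight $w=\prod_x\nu_x^{[m_x]}$. Extend $w$ additively to sets of strings of equal length. By the Chu–Vandermonde identity, merging classes amounts to adding their weights, and this preserves (A.3).

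The weight $w$ is positive at every string, except possibly at constant strings of length $d$. If $C$ contains two classes $x,y$, then $w(C^j)=\nu(C)^{[j]}>0$ for all $j\le d$. For $c<0$ this follows from

$$\nu(C)+(d-1)c\ge(\nu_x+(d-2)c)+(\nu_y+c)>0 .$$

Let $D$ be a symmetric signed measure on the strings of length $n\le d$. A set $C$ of at least two classes is *$R$-flat* for $D$ if

$$D(E\times H)\,w(C^j)=w(E)\,D(C^j\times H)$$

for $0\le j\le\min(R,n)$, $E\subset C^j$ and $H\in\mathcal X_C^{n-j}$. It is *$R$-null* if $D(E\times H)=0$ for the same $j,E,H$. Three facts follow directly from the definitions.

- Flatness is linear in $D$, and every such $C$ is flat of every order for $w$.
- An $R$-flat set is $R$-null if merging it into one class turns $D$ into the zero measure.
- Flatness and nullity of $C$ survive the merging of classes that are all inside $C$ or all outside it.

We also regard $D$ and $w$ as functions of the count vector of a string. For a pair $C=\{x,y\}$, a *line of length $\ell$* consists of the $\ell+1$ count vectors with $m_x+m_y=\ell$ and the other counts fixed. The *position* on the line is $m_y$.

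**Lemma A.1.** *Consider a line of length $\ell$ for the pair $C$.*

(a) *If $C$ is $R$-null and $D$ is nonzero at no more than $R+1$ points of the line, then $D$ vanishes on the line.*

(b) *If $C$ is $R$-flat and $1\le\ell\le R$, then $D$ is a multiple of $w$ on the line.*

(c) *If $C$ is $R$-flat, $2\le R\le\ell$, and $D$ vanishes at positions $R-1,\dots,\ell-1$, then $D$ vanishes on the line.*

**Proof.** Let $D_i$ be the value at position $i$, let $z$ be a string with the fixed outside counts, and put $j=\min(R,\ell)$. With $(i)_a$ denoting a falling factorial,

$$D(\{y\}^a\times\{x\}^{j-a}\times C^{\ell-j}\times\{z\})=\frac1{(\ell)_j}\sum_{i=0}^\ell\binom\ell i(i)_a(\ell-i)_{j-a}D_i .$$

The polynomials $(i)_a(\ell-i)_{j-a}$, $0\le a\le j$, form a basis of the polynomials of degree at most $j$. Indeed, their values at $i=0,\dots,j$ form a nonsingular triangular matrix. In the null case, therefore,

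$$\sum_i\binom\ell i\phi(i)D_i=0\qquad(\deg\phi\le j),\tag{A.4}$$

and (a) follows by interpolation.

In the flat case with $\ell\ge1$, identity (A.4) holds for $D-\gamma w$, where $\gamma=D(C^\ell\times\{z\})/w(C^\ell\times\{z\})$. This proves (b).

For (c), take $\phi(i)=(i)_{R-1}(\ell-i)$. It is positive at positions $R-1,\dots,\ell-1$, where $D=0$ and $w>0$, and it vanishes at the other positions. Hence $\gamma=0$. Then $D$ itself satisfies (A.4), and it is nonzero at no more than $R$ points. $\square$

**Lemma A.2.** *Suppose that there are three classes, $1\le n\le d$, $R,S\ge2$, and $\{1,2\}$ is $R$-flat.*

(a) *If $\{2,3\}$ is $S$-flat and $n\le R+S-1$, then $D$ is a multiple of $w$.*

(b) *If $\{2,3\}$ is $S$-null and $n\le R+S$, then $D=0$.*

**Proof.** Let *row $i$* be the line $m_3=i$, with position $m_1$. Let *column $i$* be the line $m_1=i$, with position $m_3$. Each has length $n-i$.

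We first establish a sweeping rule. Let $1\le a<n$ and $n-a\le R$. Assume that $D$ vanishes on row $a$. Assume also that any column of length $\ell>a$ that vanishes at positions $a,\dots,\ell-1$ vanishes entirely. Then all columns of length greater than $a$ vanish.

To see this, suppose that rows $a,\dots,\ell-1$ vanish. The column of length $\ell$ then vanishes. If $\ell<n$, its last point $(n-\ell,0,\ell)$ lies on row $\ell$ and has $w>0$. By Lemma A.1(b), row $\ell$ vanishes too, and induction proves the rule.

(a) If $n\le2$, then $w>0$ and $D/w$ is constant along every row and column, hence constant. If $n\ge3$, lower $R$ and $S$ so that $n=R+S-1$, keeping $R,S\ge2$.

Row $S-1$ has length $R$. By Lemma A.1(b), we may subtract a multiple of $w$ so that this row vanishes. Lemma A.1(c) allows us to sweep with $a=S-1$, so all columns with $m_1\le R-1$ vanish. In particular, column $R-1$ vanishes. Exchanging the roles of classes 1 and 3 and sweeping again, we find that all rows with $m_3\le S-1$ vanish. Since $m_1+m_3\le R+S-1$, every point has been covered.

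(b) Columns of length at most $S$ vanish by Lemma A.1(a), which settles the case $n\le S$. If $n>S$, row $S$ has length between 1 and $R$. It contains $(n-S,0,S)$, where $D=0$ and $w>0$, so it vanishes. Now sweep with $a=S$, using Lemma A.1(a). $\square$

**Lemma A.3.** *Let $D$ be defined on strings of length $d$, let $x,y,z$ be distinct classes, and let $R,S\ge2$. Suppose that $\{x,y\}$ is $R$-flat, and put $U=\{x,y,z\}$. If $\{y,z\}$ is $S$-flat, then $U$ is $(R+S-1)$-flat. If $\{y,z\}$ is $S$-null, then $U$ is $(R+S)$-null.*

**Proof.** The identities for $j=0$ are immediate. For $j\ge1$ and $H\in\mathcal X_U^{d-j}$, the signed measure $D(\,\cdot\times H)$ on $U^j$ is symmetric and inherits the hypotheses on the two pairs. Apply Lemma A.2 with $n=j$. $\square$

**Lemma A.4.** *Suppose that there are $h+1\ge3$ ordered classes. Let $D\ne0$ be defined on strings of length $d$ and have total mass zero. Suppose that $\{i,i+1\}$ is $R_i$-flat, with $R_i\ge2$, for $1\le i\le h$. Then $d\ge\sum_iR_i$. If all $R_i\ge3$, then*

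$$d\ge\sum_iR_i+h-2 .$$

**Proof.** We use induction on $h$. For $h=2$ the claim follows from Lemma A.2(a), because $w$ has positive total mass. Let $h\ge3$.

Suppose first that merging some interior pair $\{i,i+1\}$, $1<i<h$, leaves a nonzero measure. By Lemma A.3, each of the two neighbouring pairs gains $R_i-1$ in order. The number of pairs drops by one, and the sum of the orders rises by $R_i-2$. This increase is nonnegative, and it is at least one if $R_i\ge3$. Both bounds follow from the induction hypothesis.

Otherwise, every interior pair is null of its given order. If the first pair is not null, merge it. The measure remains nonzero, and by Lemma A.3 the new first pair is $(R_1+R_2)$-null. The sum over the pairs of the order plus one drops by exactly one. The last pair is disjoint from the merged pair, so it remains flat, and its neighbour is null. Treat it in the same way.

We reach a nonzero measure $D'$ for which all consecutive pairs are null, with orders $R_i'$ satisfying

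$$\sum_i(R'_i+1)\ge\sum_i(R_i+1)-2 .$$

Its generating polynomial $F(t)=\sum D'(x_1,\dots,x_d)\,t_{x_1}\cdots t_{x_d}$ is nonzero and homogeneous of degree $d$. Nullity shows that $\partial^jF/\partial t_i^j$ vanishes on $t_i=t_{i+1}$ for $0\le j\le R_i'$. Hence $\prod_i(t_{i+1}-t_i)^{R'_i+1}$ divides $F$. Comparing degrees gives $d\ge\sum_iR_i+h-2$, which implies both bounds. $\square$

**Proof of Theorem 4.1.** *Positive assertions.* Put $\nu_x=\mu\{x\}$. For $x<y$, let $\kappa(x,y)=P(\{x\}\times\{y\})/(\nu_x\nu_y)$. Neutrality of order one gives $\kappa(x,y)=\kappa(1,y)=\kappa(1,k)$. Call this common value $\lambda$.

If $\lambda=0$, all units coincide a.s. Otherwise put $c=1/\lambda-1$. The marginals then give $P(\{x\}^2)=\nu_x(\nu_x+c)/(1+c)$, so $P_2$ is a Pólya law. This settles $N=2$.

Let $r\ge2$ and $3\le d\le N$, and assume that $P_{d-1}$ is a Pólya law with parameter $c$. Since $P(\{x\}^n)>0$ for all $n\le d-1$, condition (A.3) holds. In particular $1^{[d]}>0$. The signed measure

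$$D=P_d-w/1^{[d]}$$

has total mass zero. By (3.1) and the induction hypothesis, every consecutive pair is $R$-flat for $D$, with $R=\min(r,d-1)\ge2$.

Suppose that $D\neq0$. If $R=d-1$, Lemma A.4 gives $d\ge2(d-1)$, which is impossible. So $R=r$. The lemma then gives $d\ge2(k-1)$ if $r=2$, and $d\ge(k-1)(r+1)-2$ if $r\ge3$. In the stated ranges of $N$, this contradicts $d\le N$. Hence $D=0$, which completes the induction.

*Negative assertions.* Put

$$u_i=t_{i+1}-t_i,\qquad\partial_i=\frac\partial{\partial t_{i+1}}-\frac\partial{\partial t_i},\qquad\bar t=\frac1k\sum_xt_x .$$

Suppose that $F\ne0$ is a homogeneous polynomial in $u_1,\dots,u_{k-1}$ of degree $d$, where $3\le d\le N$, and that

$$u_i^{\,r}\ \text{ divides }\ \partial_iF\qquad(1\le i<k).\tag{A.5}$$

For small $\eta>0$, the polynomial $G=\bar t^{\,N}+\eta F\,\bar t^{\,N-d}$ has positive coefficients and equals 1 at $(1,\dots,1)$. It is therefore the generating polynomial of a strictly positive exchangeable law $P$.

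Up to a constant factor, removing one unit corresponds to applying $\sum_x\partial/\partial t_x$, and this operator annihilates $F$. Since $d\ge3$, it follows that $P_2$ is uniform. A Pólya law with uniform $P_2$ has $c=0$, so $P$ is not a Pólya law.

Let $C$ be an interval containing $i$ and $i+1$. Since $\partial_i\bar t=0$, the polynomial $G$ satisfies (A.5). All derivatives of $\partial_iG$ of order less than $r$ thus vanish at vectors $t$ that are constant on $C$. By polarization, for $j\le r$ and $H\in\mathcal X_C^{N-j}$, the probability $P(\{(x_1,\dots,x_j)\}\times H)$ is unchanged when $x_1=i$ is replaced by $i+1$. It is therefore constant over $C^j$, which proves (3.1).

It remains to construct $F$, with $d=3$ for $r=1$ and with $d=(k-1)(r+1)-2$ for $r\ge2$.

For $r=1$, take $F=\sum_x(t_x-\bar t)^3$. It is nonzero because $k\ge3$, and it satisfies (A.5).

For $r\ge2$ and $k=3$, the forms of degree $2r$ in $u_1,u_2$ make up a space of dimension $2r+1$. Condition (A.5) imposes $2r$ linear equations, so there is a nonzero solution.

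For $r\ge2$ and $k\ge4$, set

$$v_i=u_i+\tfrac12u_11_{\{i=2\}}+\tfrac12u_{k-1}1_{\{i=k-2\}},\qquad e_i=r+1+r1_{\{i=2\}}+r1_{\{i=k-2\}},$$

and let $M=\prod_{i=2}^{k-2}v_i^{e_i}$. Its degree is $(k-1)(r+1)-2$, and $\partial_1M=\partial_{k-1}M=0$. Expand $M$ in the $u_i$, and obtain $F$ by deleting every monomial divisible by $u_1^{r+1}$ or $u_{k-1}^{r+1}$. The monomial $\prod_{i=2}^{k-2} u_i^{e_i}$ survives, so $F\ne0$. Every surviving monomial is divisible by $u_i^{r+1}$ for $2\le i\le k-2$, which gives (A.5) for these $i$.

Let $M'$ be obtained from $M$ by deleting only the monomials divisible by $u_{k-1}^{r+1}$. Since $\partial_1u_{k-1}=0$, we still have $\partial_1M'=0$. As $u_1^{r+1}$ divides $F-M'$, condition (A.5) holds for $i=1$. The case $i=k-1$ is symmetric. $\square$

We turn to Section 5. For a partition $\sigma$ of $\{1,\dots,d\}$, let $\mu_\sigma$ be the law on $\mathbb X^d$ obtained by giving independent $\mu$-distributed values to its blocks. Call a set *good* if it is non-null and neutral of order one for $P$. For good $C$, Borel $A\subset C$ and $H\in\mathcal X_C^{d-1}$, consider the identity

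$$D(A\times H)=\mu(A\mid C)\,D(C\times H),\tag{A.6}$$

together with its analogues in the other coordinates. It holds for $D=P_d$. It also holds for $D=\mu_\sigma$, and then for every non-null $C$, because $H$ does not distinguish between values in $C$.

**Lemma A.5.** *Let $D$ be a finite signed measure on $\mathbb X^d$ that satisfies (A.6) in every coordinate and vanishes on the set of tuples with more than $b$ distinct values. Let $\sigma$ have $b$ blocks, and let $C_1,\dots,C_b$ be disjoint good sets. Let $K$ be the box of tuples whose coordinates in the $i$th block lie in $C_i$. Then, on $K$,*

$$D=\frac{D(K)}{\mu(C_1)\cdots\mu(C_b)}\,\mu_\sigma .$$

**Proof.** On $K$, both measures are carried by the tuples that are constant on each block. They are therefore determined by the sets obtained from $K$ by restricting one coordinate of each block $i$ to some $A_i\subset C_i$. By (A.6), $D$ gives such a set the mass $D(K)\prod_i\mu(A_i\mid C_i)$. $\square$

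**Proof of Theorem 5.1.** Let $\Omega_d$ be the set of $d$-tuples of distinct points, for $d\le N$. By Lemma A.5 with $b=d$, each $\mathbf x\in\Omega_d$ has a neighbourhood on which $P_d=\kappa(\mathbf x)\mu^d$. Since $\mu$ has full support, $\kappa$ is well defined, locally constant and symmetric.

We show that $\kappa$ is constant. Let $X\ne Y$ be two sets of $d$ points, and choose $x\in X\setminus Y$ and $y\in Y\setminus X$. A path-connected metric space is arcwise connected, so there is an arc from $x$ to $y$. List the points of $X$ on it in order as $x=z_0,\dots,z_a$. Slide $z_a$ along the arc to $y$, then $z_{a-1}$ to $z_a$, and so on. No collision occurs, and $X$ becomes $(X\setminus\{x\})\cup\{y\}$. Repeating the operation leads to $Y$. Thus $\kappa$ has a constant value $\kappa_d$, and second countability gives $P_d=\kappa_d\mu^d$ on $\Omega_d$.

Put $\lambda=\kappa_2$. The signed measure $P_2-\lambda\mu^2$ is carried by the diagonal and has marginal $(1-\lambda)\mu$. Hence

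$$P(A\times B)=\lambda\mu(A)\mu(B)+(1-\lambda)\mu(A\cap B).$$

The space contains arbitrarily many disjoint balls, so there are sets of arbitrarily small positive measure. Taking $A=B$ to be such sets shows that $\lambda\le1$. If $\lambda=0$, all units coincide. Otherwise let $\Pi$ be the Pólya law of length $N$ with marginal $\mu$ and parameter $c=1/\lambda-1\ge0$. Then $\Pi_2=P_2$, and $\Pi=\mu^N/1^{[N]}$ on $\Omega_N$.

The signed measure $D=P_N-\kappa_N1^{[N]}\Pi$ vanishes on $\Omega_N$ and satisfies (A.6). Since $\Pi_2=P_2$, it also satisfies

$$D(E\times H)=Q^C(E)\,D(C^2\times H)\qquad(E\subset C^2,\ H\in\mathcal X_C^{N-2})\tag{A.7}$$

whenever $C$ is neutral of order two.

Suppose that $D$ vanishes on the tuples with more than $b$ distinct values, where $b<N$. Take a tuple with exactly $b$ distinct values. Surround these values with disjoint neighbourhoods $C_1,\dots,C_b$ that are neutral of order two, and form the box $K$ of Lemma A.5. After a permutation, $K=C_1^2\times H$.

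As $\mathbb X$ has no isolated points, $C_1$ contains disjoint non-null sets $A,A'$. Since $\lambda>0$, we have $Q^{C_1}(A\times A')>0$. Every tuple in $A\times A'\times H$ has more than $b$ distinct values, so (A.7) gives $D(K)=0$. By Lemma A.5, $D$ vanishes on $K$.

Countably many such boxes cover the tuples with $b$ distinct values. Downward induction on $b$ gives $D=0$, and comparison of total masses gives $P_N=\Pi$. Pólya laws with $c\ge0$ are infinitely extendible, and the last assertion follows from Theorem 3.2(i). $\square$

**Proof of Corollary 5.2.** The first statement is the case $p=1$ of the second. Each of the $p$ coordinates of a point is a cut point of at most one of the $p+1$ interval trees. For some tree, therefore, no coordinate is a cut point. The cells of the corresponding product tree that contain the point are then arbitrarily small neighbourhoods of it. Apply Theorems 3.2(i) and 5.1. $\square$

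**Proof of Proposition 5.3.** A species sampling law is a mixture of the $\mu_\sigma$. It satisfies (A.6) for all non-null $C$, and null sets are trivially neutral.

For the converse, let $\Omega_\sigma$ be the set of $N$-tuples whose pattern of ties is $\sigma$. Since $\mu$ is diffuse, $\mu_\sigma$ is carried by $\Omega_\sigma$. Suppose that $P_N=a_\sigma\mu_\sigma$ on $\Omega_\sigma$ for all $\sigma$ with more than $b$ blocks, and subtract these terms from $P_N$. Lemma A.5 applies to the difference. It shows that, for $\sigma$ with $b$ blocks, $P_N$ has a locally constant density with respect to $\mu_\sigma$ on $\Omega_\sigma$.

The set $\Omega_\sigma$ is homeomorphic to $\Omega_b$. The latter is connected for $p\ge2$, because the points can be moved one at a time around the others. The density is thus constant. Downward induction from $b=N$ gives $P_N=\sum_\sigma P(\Omega_\sigma)\mu_\sigma$. $\square$

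**Proof of Proposition 6.1.** All dyadic intervals are non-null, and they are neutral by Theorem 3.2. By (A.1), there are constants $\kappa_\varepsilon$ such that $P(A\times B)=\kappa_\varepsilon\mu(A)\mu(B)$ for $A\subset I_{\varepsilon0}$ and $B\subset I_{\varepsilon1}$. With $T_\varepsilon=\alpha_{\varepsilon0}+\alpha_{\varepsilon1}$, the urn scheme gives

$$\kappa_\varepsilon=\frac{P(I_\varepsilon^2)}{\mu(I_\varepsilon)^2}\,\frac{T_\varepsilon}{T_\varepsilon+s},\qquad\frac{P(I_{\varepsilon i}^2)}{\mu(I_{\varepsilon i})^2}=\kappa_\varepsilon\,\frac{\alpha_{\varepsilon i}+s}{\alpha_{\varepsilon i}} .$$

Thus all the constants are positive, and

$$\frac{\kappa_{\varepsilon i}}{\kappa_\varepsilon}=\frac{1+s/\alpha_{\varepsilon i}}{1+s/T_{\varepsilon i}}\ne1 .$$

Work modulo null sets. Let $C$ be non-null, neutral of order one, and not a point. There is a smallest $I_\varepsilon$ containing $C$, and $C$ meets both its halves.

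Suppose that $I_{\varepsilon0}\setminus C$ is non-null. Then the two halves of $I_{\varepsilon0}$ can be named $J,J'$ so that $A=J\cap C$ and $B=J'\setminus C$ are non-null. Put $A'=C\cap I_{\varepsilon1}$. Neutrality gives

$$\frac{P(A\times B)}{\mu(A)}=\frac{P(A'\times B)}{\mu(A')},$$

that is, $\kappa_{\varepsilon0}=\kappa_\varepsilon$, a contradiction. Hence $C$ contains $I_{\varepsilon0}$, and likewise $I_{\varepsilon1}$. $\square$
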